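# Spurious Local Minima in Extended Reverse Convex Programming: A Sharp Comparison Theorem and a Dimension-Free Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Extended reverse convex programming (RCP) replaces the convex univariate terms of a problem by piecewise approximations, whose refinement recovers the optimal value. This work asks how many local minima the replacement creates. The first result concerns functions that are concave on the cells of a subdivision, have prescribed bounds on curvature and kink size, and are tilted by linear costs that keep the global minima interior. Up to a boundary term, their number of strict local minima dominates a product of $n$ independent integer variables in the increasing concave order. This comparison is sharp. If the product has a large mean $\Theta$ and the boundary term is small, then most costs produce at least $\Theta^{\ln 2-o(1)}$ local minima, and the exponent $\ln 2$ is optimal. The second result concerns a smooth objective written as $\frac d2\|x\|^2$ plus a concave function, with the squares interpolated on an even grid. An interior stationary point with nonsingular Hessian $H$, even a saddle or a maximum, produces strict local minima on every sufficiently fine grid once $d>\sqrt{8\pi}\,\|H\|$, and at least $1.98^n$ of them once $d\ge7\|H\|$. The constant $\sqrt{8\pi}$ cannot be replaced by one below $\sqrt2$.

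**Keywords** Reverse convex programming · Piecewise-concave approximation · Spurious local minima · Stochastic orders · Lattice coverings

## 1 Introduction

The starting point is a problem whose objective has been split into a concave part and univariate squares:

$$
\underset{x\in X}{\text{minimize}}\quad f(x)=f_{ccv}(x)+\frac12\sum_{j=1}^{n_s}\beta_j\,(a_j^Tx)^2. \tag{1}
$$

In the extended RCP framework of Bunin [2], the concave part is kept and each square is approximated. The standing assumptions on (1) are:

**A1.** $X\subset\mathbb R^n$ is a box with nonempty interior, and $f_{ccv}$ is concave and twice continuously differentiable near $X$.

**A2.** $\beta_j>0$ and $a_j\in\mathbb Z^n\setminus\{0\}$.

**A3.** Each function $t^2/2$ is replaced by its piecewise-linear interpolant $p_\Delta$ on the grid $\Delta\mathbb Z$.

The approximate objective is thus

$$
F_\Delta(x)=f_{ccv}(x)+\sum_{j=1}^{n_s}\beta_j\,p_\Delta(a_j^Tx)=f(x)+O(\Delta^2). \tag{2}
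$$

Epigraph variables turn the minimization of (2) into an RCP problem with the same strict local minima. Under-approximation by tangents at the midpoints of the grid is covered too, since it only lowers $p_\Delta$ by $\Delta^2/8$.

Two splittings are of particular interest:

- **The separable scheme** takes $a_j=e_j$, the unit vectors, and $\beta_j=d_j$, where $\nabla^2f\preceq\operatorname{diag}(d_1,\dots,d_n)$. It is available for every twice continuously differentiable $f$.
- **The bilinear scheme** applies the treatment of products in [2, Eq. (51)] to $f=\frac12x^THx+b^Tx$. With $s_{ij}=\operatorname{sign}H_{ij}$ and $\sigma_i=\sum_{j\ne i}|H_{ij}|$, one writes
$$
f=\frac12\sum_{i<j}|H_{ij}|(x_i+s_{ij}x_j)^2+\frac12\sum_i(H_{ii}-\sigma_i)x_i^2+b^Tx \tag{3}
$$
and approximates only the squares with positive coefficients.

Piecewise-concave functions go back to Zangwill [11], and the basic theory of RCP problems is given by Hillestad and Jacobsen [5]. Work on such approximations has addressed their accuracy and size [2, 3, 8]. How many local minima they introduce does not appear to have been asked. The question is natural for the method of [2], whose active-set search rests on a characterization of local minima and whose cost cuts come from a local solver applied to the approximation.

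The closest counting results concern sampling error. Mei, Bai and Montanari [7] show that, for smooth losses and large samples, empirical and nondegenerate population stationary points correspond one to one. Wang, Díaz and Jiang [10] show that a benign landscape need not survive sampling when the loss is nonsmooth, using first and second moments of the number of minima. In the present setting, the mean can be exponentially large while most costs give no spurious minimum (Examples 2 and 3). Bounds are therefore sought that hold for most costs, or for every fine grid.

Two such bounds are obtained. For the separable scheme they read as follows.

- Near an interior nondegenerate minimum, let $\theta_i$ be the supremum of $\partial^2f/\partial x_i^2$ and put $\Theta=\prod_i d_i/\theta_i$. As $\Delta\to0$, the fraction of small linear cost perturbations that leave a single local minimum there is at most $1/\Theta$. For $0<\varepsilon<\ln2$, the fraction that leave at most $\Theta^{\ln2-\varepsilon}$ is at most $6\Theta^{-\varepsilon^2}$.
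- Let $d_i=d$, and let an interior stationary point have a nonsingular Hessian $H$ of spectral norm $L<d/\sqrt{8\pi}$. For every small $\Delta$, the number of strict local minima near it lies between $(d-\sqrt{8\pi}L)^n/|\det H|$ and $(d+\sqrt{8\pi}L)^n/|\det H|$.

Both have counterparts for the bilinear scheme, and neither weakens as the approximation is refined.

Section 2 proves the comparison theorem behind the first statement, and Section 3 proves the second. Section 4 gives examples that show the sharpness and the limits of the results, and Section 5 lists what remains open.

## 2 Local Minima of Piecewise-Concave Functions

The argument has two parts. Curvature of the pieces ensures that a global minimum remains a local minimum when the cost is moved within a small box. The regions of cost space that belong to the different global minima are therefore enlarged, and it is then shown how much they must overlap. The overlap is treated first.

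A function $\varphi:[0,\infty)\to[0,\infty)$ is called a *test function* if it is continuous, concave and nondecreasing, with $\varphi(0)=0$. Such functions generate the increasing concave order [9]. For $r\ge1$, let $\xi(r)$ be the random variable with values in $\{\lfloor r\rfloor,\lceil r\rceil\}$ and mean $r$.

### 2.1 Multiplicities of Enlarged Convex Sets

**Lemma 1 (Enlargement of Intervals)** *Consider finitely many nonempty compact intervals of length at most $h>0$, and let $D(s,s')$ be the number that meet $[s,s']$. For every test function $\varphi$ and every $t\ge0$,*

$$
\int\varphi\big(D(s,s+t)\big)\,ds\ \ge\ \mathbb E\int\varphi\big(\xi(1+t/h)\,D(s,s)\big)\,ds. \tag{4}
$$

*Proof* Denote the left-hand side by $\psi(t)$. It is continuous by dominated convergence, and it is first shown to be concave.

For $s\le s'$, the number $D(s,s')$ equals the number of left endpoints that are at most $s'$, minus the number of right endpoints that are less than $s$. Hence, for $0\le\delta\le t$,

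$$
D(s,s+t+\delta)+D(s+\delta,s+t)=D(s,s+t)+D(s+\delta,s+t+\delta).
$$

Of these four numbers, the first is the largest and the second is the smallest. By concavity, the sum of the values of $\varphi$ at the two on the left is at most the corresponding sum on the right. Integration gives $\psi(t+\delta)+\psi(t-\delta)\le2\psi(t)$, so $\psi$ is concave.

Now let $t=kh$ with $k\ge0$ an integer. For all but finitely many $s$, no interval contains two of the points $s,s+h,\dots,s+kh$. Writing $D_l=D(s+lh,s+lh)$, one has

$$
\varphi\big(D(s,s+kh)\big)\ge\varphi\Big(\sum_{l=0}^kD_l\Big)\ge\frac1{k+1}\sum_{l=0}^k\varphi\big((k+1)D_l\big).
$$

Integration proves (4) at $t=kh$. Between consecutive multiples of $h$, the right-hand side of (4) is affine in $t$, and the concavity of $\psi$ completes the proof. □

**Lemma 2 (Enlargement by a Box)** *Consider finitely many compact convex sets $K\subset\mathbb R^n$, each of width at most $h_i>0$ in coordinate $i$. Let $\Gamma=\prod_i[-\gamma_i/2,\gamma_i/2]$, with $\gamma_i\ge0$. Let $M_0(c)$ count the sets $K$ containing $c$, and let $M_n(c)$ count the sets $K+\Gamma$ containing $c$. Then, for every test function,*

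$$
\int\varphi(M_n(c))\,dc\ \ge\ \mathbb E\int\varphi\big(\xi_1\cdots\xi_n\,M_0(c)\big)\,dc,
$$

*where the $\xi_i=\xi(1+\gamma_i/h_i)$ are independent.*

*Proof* Add the segments $[-\gamma_i/2,\gamma_i/2]e_i$ one at a time, and let $M_i$ be the multiplicity after $i$ steps. Before step $i$, the sets are convex and still have width at most $h_i$ in coordinate $i$. Lemma 1 on each line parallel to $e_i$, followed by Fubini's theorem, gives

$$
\int\varphi(M_i)\ge\mathbb E\int\varphi(\xi_iM_{i-1}).
$$

Since $t\mapsto\varphi(kt)$ is a test function for each $k\ge1$, these inequalities can be chained from $i=n$ down to $i=1$. □

### 2.2 The Comparison Theorem

The next result does not use A1–A3. One-sided directional derivatives are denoted by $F'(x;u)$.

**Definition 1 (Curvature and Kink Bounds)** Let a full-dimensional polytope $Y$ be subdivided face to face into finitely many polytopes, called cells. Let $F$ be Lipschitz on $Y$ and concave on each cell. Then $F$ has the *bounds* $(\gamma,J)$, where $0\le\gamma_i<J_i$, if the following two conditions hold.

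(i) For every edge $[x,y]$ of the subdivision and every $t\in[0,1]$,
$$
F(x+t(y-x))\ge(1-t)F(x)+tF(y)+\tfrac12t(1-t)\sum_i\gamma_i|y_i-x_i|.
$$

(ii) At every vertex $x$ in the interior of $Y$, and for every $i$,
$$
F'(x;e_i)+F'(x;-e_i)\le J_i.
$$

For instance, let $F=f_{ccv}+\sum_ip_i(x_i)$ on a box, with arbitrary Lipschitz piecewise-concave $p_i$, and suppose that $\partial^2f_{ccv}/\partial x_i^2\le-w_i\le0$. Then (i) holds with $\gamma_i$ equal to $w_i$ times the length of the shortest piece of $p_i$, and (ii) holds with $J_i$ equal to its largest slope jump.

With independent factors, put

$$
r_i=\frac{J_i}{J_i-\gamma_i},\qquad \Xi=\prod_{i=1}^n\xi(r_i),\qquad\Theta=\mathbb E\,\Xi=\prod_{i=1}^n r_i. \tag{5}
$$

**Theorem 1 (Comparison with Independent Coordinates)** *Let $F$ have the bounds $(\gamma,J)$, and let $N(c)$ be the number of strict local minima of $F_c(x)=F(x)-c^Tx$ in the interior of $Y$. Let $C$ be a compact convex set of positive volume such that, for $c\in C$, no global minimum of $F_c$ lies on the boundary of $Y$. Then, for every test function,*

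$$
\int_{C+\Gamma}\varphi(N(c))\,dc\ \ge\ \operatorname{vol}(C)\,\mathbb E\,\varphi(\Xi),\qquad\Gamma=\prod_i[-\gamma_i/2,\gamma_i/2]. \tag{6}
$$

*Proof* For each interior vertex $x$, let $K(x)$ be the set of $c\in C$ for which $x$ minimizes $F_c$ over $Y$. These sets are compact and convex. They cover $C$, since a concave function attains its minimum over a cell at a vertex.

Let $c\in K(x)$ and $\zeta\in\Gamma$. Dividing (i) by $t$ after subtracting $F(x)$, and letting $t\downarrow0$, gives for every edge $[x,y]$

$$
F'_{c+\zeta}(x;y-x)\ \ge\ F_c(y)-F_c(x)+\tfrac12\sum_i\gamma_i|y_i-x_i|-\zeta^T(y-x)\ \ge\ 0. \tag{7}
$$

Two consequences are drawn from (7).

First, $x$ is a strict local minimum for almost every cost in $K(x)+\Gamma$. Indeed, outside finitely many hyperplanes of cost space, all the derivatives in (7) are positive. For small $t>0$, the points $x+t(y-x)$ then have greater values than $x$. In each cell containing $x$, the convex hull of $x$ and those of these points that lie in the cell is a relative neighborhood of $x$. Concavity shows that $x$ is the unique minimum there.

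Second, $K(x)$ has width at most $J_i-\gamma_i$ in coordinate $i$. On the tangent cone of a cell at $x$, the directional derivative is concave and positively homogeneous, and hence superadditive. This cone is generated by edge directions, so (7) yields $F'_{c+\zeta}(x;u)\ge0$ for all $u$. Taking $u=\pm e_i$ gives

$$
-F'(x;-e_i)\le c_i+\zeta_i\le F'(x;e_i).
$$

By (ii), $K(x)+\Gamma$ has width at most $J_i$, which proves the claim.

Now apply Lemma 2 to the nonempty sets $K(x)$, with $h_i=J_i-\gamma_i$. One has $1+\gamma_i/h_i=r_i$ and $M_0\ge1$ on $C$. Also, $M_n\le N$ almost everywhere, and $M_n=0$ outside $C+\Gamma$. This gives (6). □

**Corollary 1 (Number of Local Minima for Most Costs)** *Under the assumptions of Theorem 1, let $c$ be uniform on $C+\Gamma$, and let $\eta=1-\operatorname{vol}(C)/\operatorname{vol}(C+\Gamma)$. Then*

$$
\mathbb P(N\le1)\le\prod_i\max(2-r_i,0)+2\eta\le\Theta^{-1}+2\eta, \tag{8}
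$$

*and, for $0<\varepsilon<\ln2$,*

$$
\mathbb P\big(N\le\Theta^{\ln2-\varepsilon}\big)\le6\,\Theta^{-\varepsilon^2}+2\eta. \tag{9}
$$

*Proof* For $m\ge1$, take $\varphi(t)=\min(t/m,2)$ in (6). This gives

$$
2-\mathbb P(N\le m)\ \ge\ \mathbb E\varphi(N)\ \ge\ \mathbb E\varphi(\Xi)-2\eta. \tag{10}
$$

For $m=1$, one has $\mathbb E\varphi(\Xi)=2-\mathbb P(\Xi=1)$. Together with $2-r\le1/r$, this proves (8).

For (9), let $q>0$ and $\alpha=1-2^{-q}$, so that $q\ln2-q^2/4\le\alpha\le q$. Concavity gives $1-(1+u)^{-q}\ge\alpha u$ on $[0,1]$. If $r=k+s$ with $k=\lfloor r\rfloor$, it follows that

$$
\mathbb E\,\xi(r)^{-q}=k^{-q}\Big[1-s\big(1-(1+1/k)^{-q}\big)\Big]\le k^{-q}(1-\alpha s/k)\le k^{-\alpha}(1+s/k)^{-\alpha}=r^{-\alpha}.
$$

Since $\mathbb E\varphi(\Xi)\ge2-2\,\mathbb P(\Xi<2m)$, (10) and Markov's inequality yield

$$
\mathbb P(N\le m)\le2(2m)^q\,\Theta^{-\alpha}+2\eta.
$$

With $m=\Theta^{\ln2-\varepsilon}$ and $q=2\varepsilon$, the first term is at most $2\cdot4^\varepsilon\Theta^{-\varepsilon^2}\le6\Theta^{-\varepsilon^2}$. □

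### 2.3 Application to Extended RCP

For the two schemes, both $\gamma$ and $J$ are proportional to $\Delta$. The ratios $r_i$ are therefore unaffected by refinement, while the boundary term $\eta$ vanishes.

**Corollary 2 (Spurious Minima near a Minimum)** *Let $x^*$ be an interior stationary point of (1) with positive definite Hessian $H$, and let $U\subset X$ be a neighborhood of $x^*$. Define $\Xi$ and $\Theta$ as in (5), with*

$$
r_i=\frac{d_i}{\sup_U\partial^2f/\partial x_i^2}\ \ \text{(separable scheme)},\qquad r_i=\max\Big(1,\frac{2\sigma_i}{\sigma_i+H_{ii}}\Big)\ \ \text{(bilinear scheme)}.
$$

*Fix a sufficiently small $\delta>0$, let $c$ be uniform on $[-\delta,\delta]^n$, and let $N_\Delta$ count the strict local minima of $F_\Delta-c^Tx$ in $U$. Then $\liminf_{\Delta\to0}\mathbb E\varphi(N_\Delta)\ge\mathbb E\varphi(\Xi)$ for every test function, and (8) and (9) hold for $N_\Delta$ with $\eta=O(\Delta)$.*

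*Proof* Choose a closed cube in $U$, centered at $x^*$, on which $f$ is strongly convex. Let $Y$ be the largest box in this cube with corners in $\Delta\mathbb Z^n$. For small $\Delta$, the values of $f$ on the boundary of $Y$ exceed $f(x^*)$ by a fixed positive amount. Hence, for small $\delta$ and $\Delta$, no global minimum of $F_\Delta-c^Tx$ over $Y$ lies on the boundary.

Subdivide $Y$ by the hyperplanes $x_i\in\Delta\mathbb Z$ and $a_j^Tx\in\Delta\mathbb Z$. On each cell, $F_\Delta$ differs from $f_{ccv}$ by an affine function. The slope jumps of $p_\Delta$ equal $\Delta$, so condition (ii) holds with $J_i=\Delta\sum_j\beta_j|a_j^Te_i|$.

In the separable scheme, $J_i=\Delta d_i$ and the edge vectors are $\pm\Delta e_i$. Condition (i) holds with $\gamma_i=\Delta(d_i-\sup_U\partial^2f/\partial x_i^2)$.

In the bilinear scheme, $J_i=\Delta\max(H_{ii},\sigma_i)$ and $\nabla^2f_{ccv}=-\operatorname{diag}(w_i)$, where $w_i=\max(\sigma_i-H_{ii},0)$. Each vertex solves a nonsingular system with rows $e_i$ or $e_i\pm e_j$ and right-hand sides in $\Delta\mathbb Z$. Join two variables when they occur in the same row. In each connected component, nonsingularity requires a row that fixes some $x_i$ or a cycle of rows that fixes some $2x_i$. The other variables follow by additions and subtractions. All vertices therefore lie in $\frac\Delta2\mathbb Z^n$, and every edge satisfies

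$$
\sum_iw_i(y_i-x_i)^2\ge\sum_i\tfrac12\Delta w_i|y_i-x_i|.
$$

Thus (i) holds with $\gamma_i=\Delta w_i/2$.

In both cases, (5) gives the stated $r_i$. Apply Theorem 1 and Corollary 1 to the box $C$ for which $C+\Gamma=[-\delta,\delta]^n$. □

Corollary 2 gives a dichotomy for the bilinear scheme. If $H$ is diagonally dominant, then $F_\Delta$ is convex. If a fixed fraction of the rows violate diagonal dominance by a fixed factor, then $\Theta$ is exponential in $n$, and so is the number of local minima for most small cost perturbations.

## 3 Stationary Points of Arbitrary Index

Near a saddle there is no global minimum from which to start, so a different argument is needed. Define the zonotope

$$
Z=\sum_j\beta_j\,[-a_j/2,\,a_j/2].
$$

At a point $x\in\Delta\mathbb Z^n$, every $a_j^Tx$ is a breakpoint of $p_\Delta$ by A2. Therefore

$$
F_\Delta(x+u)-F_\Delta(x)=\nabla f(x)^Tu+\frac\Delta2\sum_j\beta_j|a_j^Tu|+O(\|u\|^2). \tag{11}
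$$

The second term is the support function of $\Delta Z$. An interior grid point is thus a strict local minimum if $\nabla f(x)\in\Delta\operatorname{int}Z$, and it can be a local minimum only if $\nabla f(x)\in\Delta Z$. After linearization, the task is to count the points of the lattice $H\mathbb Z^n$ in a translate of $Z$.

### 3.1 Covering by Boxes

**Lemma 3 (Boxes That Cover)** *Let $H$ be symmetric and nonsingular, and let $Q=\prod_i[-\theta_i/2,\theta_i/2]$ with $\theta_i>0$. Then $H\mathbb Z^n+Q=\mathbb R^n$ if either of the following holds:*

*(a) $H$ is positive or negative definite, and $\theta_i=|H_{ii}|$ for all $i$;*

*(b) $\sum_iH_{ij}^2/\theta_i^2\le1/(8\pi)$ for all $j$.*

Part (b) is a lattice version of the Komlós problem. Banaszczyk and Szarek [1] proved such a statement with sides larger by a factor of order $\sqrt{\log n}$, using an induction on long chords like the one below. The cosine-squared density, the estimate of its directional variation, and the preservation of this variation under rearrangement are ideas from the solution of the Komlós conjecture by Guo, Fang and Lu [4], which is cited here from memory. That result implies (b) with a worse constant, so the dimension-free order of (b) is not claimed as new. The proof below does not depend on it.

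*Proof* (a) Since $H$ and $-H$ generate the same lattice, assume $H\succ0$. Given $y$, choose $k\in\mathbb Z^n$ minimizing $(y-k)^TH(y-k)$. Comparison with $k\pm e_i$ gives $|(H(y-k))_i|\le H_{ii}/2$, so $Hy\in Hk+Q$.

(b) Put $M=\operatorname{diag}(\theta)^{-1}H$ and $K=H^{-1}Q$. It must be shown that $K$ meets every translate of $\mathbb Z^n$. This is done in three steps.

*Step 1: a density with small variation.* Define

$$
\rho(y)=|\det M|\prod_i2\cos^2\big(\pi(My)_i\big)
$$

on $K$, and $\rho=0$ elsewhere. This is a continuously differentiable probability density. Under it, the variables $T_i=\tan(\pi(My)_i)$ are independent, with density $\frac2\pi(1+t^2)^{-2}$ and variance $1$.

The identity $(1+t^2)^{-2}=\int_0^\infty\lambda e^{-\lambda}e^{-\lambda t^2}d\lambda$ shows that $T_i$ is a centered Gaussian with a random variance $V_i$ of mean $1$. Conditioning on these variances and using Jensen's inequality,

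$$
\|\partial_j\rho\|_1=2\pi\,\mathbb E\Big|\sum_iM_{ij}T_i\Big|=\sqrt{8\pi}\ \mathbb E\Big(\sum_iM_{ij}^2V_i\Big)^{1/2}\le1. \tag{12}
$$

*Step 2: symmetrization.* Let $S_j$ denote Steiner symmetrization in coordinate $j$. For sets, it centers each chord parallel to $e_j$ at $y_j=0$. For functions, it is the symmetric decreasing rearrangement on each line parallel to $e_j$.

Put $K_j=S_j\cdots S_1K$ and $\rho_j=S_j\cdots S_1\rho$, with $\rho_0=\rho$. Each $K_j$ is compact and convex, and it supports the probability density $\rho_j$. Rearrangement is a contraction in $L^1$ [6, Theorem 3.5], and $S_i$ commutes with translations along $e_j$ when $i\ne j$. By (12),

$$
\|\rho_{j-1}(\cdot+te_j)-\rho_{j-1}\|_1\le|t|. \tag{13}
$$

For any integrable $g\ge0$ on $\mathbb R$ and $t>0$,

$$
\int_s^{s+t}g=\int_s^\infty\big(g(u)-g(u+t)\big)\,du\le\tfrac12\|g(\cdot+t)-g\|_1,
$$

where the last step uses that $g-g(\cdot+t)$ has integral zero. Lebesgue differentiation then gives

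$$
\operatorname{ess\,sup}g\le\liminf_{t\downarrow0}\frac{\|g(\cdot+t)-g\|_1}{2t}.
$$

Apply this to $\rho_{j-1}$ on each line parallel to $e_j$, and integrate over the lines. Rearrangement preserves the essential supremum on each line, so (13) and Fatou's lemma show that the $j$-th marginal density of $\rho_j$ is at most $1/2$. Later symmetrizations leave this marginal unchanged. Hence $\mathbb E|y_j|\ge1/2$ under $\rho_n$, for every $j$.

The set $K_n$ is convex and invariant under all sign changes of coordinates. It therefore contains $(\mathbb E|y_1|,\dots,\mathbb E|y_n|)$, and with it the point $(\frac12,\dots,\frac12)$.

*Step 3: induction on chords.* It remains to show that a compact convex set $K$ with $(\frac12,\dots,\frac12)\in S_n\cdots S_1K$ meets every translate of $\mathbb Z^n$. For $n=1$, such a set is an interval of length at least $1$.

For $n>1$, let $K'\subset\mathbb R^{n-1}$ be the slice of $S_1K$ at $y_1=1/2$. It consists of the points over which $K$ has a chord of length at least $1$. The operations $S_2,\dots,S_n$ act within slices, so $K'$ satisfies the hypothesis in dimension $n-1$. It therefore contains a point of the projected translate of the lattice. The chord over this point contains a point of the translate itself. □

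### 3.2 Bounds for Every Fine Grid

**Theorem 2 (Spurious Minima near Any Nondegenerate Stationary Point)** *Assume A1–A3, and let $x^*$ be an interior stationary point of $f$ with nonsingular Hessian $H$. Suppose that a box $Q$ from Lemma 3 satisfies $Q\subset\tau Z$ for some $0<\tau<1$. Then, for every sufficiently small neighborhood $U$ of $x^*$ and all sufficiently small $\Delta$, the number $N_\Delta$ of strict local minima of $F_\Delta$ in $U$ satisfies*

$$
N_\Delta\ \ge\ (1-\tau)^n\,\frac{\operatorname{vol}Z}{|\det H|}. \tag{14}
$$

*For the separable scheme, one also has $N_\Delta\le(1+\tau)^n\operatorname{vol}Z/|\det H|$.*

*Proof* Put $\nu=\operatorname{vol}Z/|\det H|$. By Lemma 3, $Q$ contains a measurable fundamental domain $T$ of $H\mathbb Z^n$, and $\operatorname{vol}T=|\det H|$. Let $\Lambda$ be any translate of this lattice, and let $s>\tau$.

The tiles $\lambda+T$, $\lambda\in\Lambda$, that meet $(s-\tau)Z$ cover it, and each has $\lambda\in sZ$. The tiles with $\lambda\in sZ$ lie in $(s+\tau)Z$. Comparing volumes,

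$$
(s-\tau)^n\nu\le\#(\Lambda\cap sZ)\le(s+\tau)^n\nu. \tag{15}
$$

Take $\Lambda=H(\mathbb Z^n-x^*/\Delta)$. For $x=\Delta k$,

$$
\nabla f(x)/\Delta=H(k-x^*/\Delta)+o(1)\qquad(\Delta\to0), \tag{16}
$$

uniformly as long as $k-x^*/\Delta$ stays bounded.

If $\tau<s<1$, then (11) and (16) show that, for small $\Delta$, each point of $\Lambda\cap sZ$ yields a strict local minimum in $U$. Choose $s$ so close to $1$ that $\lceil(s-\tau)^n\nu\rceil=\lceil(1-\tau)^n\nu\rceil$. Since $N_\Delta$ is an integer, (14) follows.

In the separable scheme, $F_\Delta$ is concave on each grid cube. Every strict local minimum in $U$ is therefore a grid point with $\nabla f(x)\in\Delta Z$. For $U$ small, nonsingularity of $H$ forces $x-x^*=O(\Delta)$. By (16), such a point corresponds to a point of $\Lambda\cap sZ$, for any fixed $s>1$ and small $\Delta$. The upper bound follows from (15) on choosing $s$ with $\lfloor(s+\tau)^n\nu\rfloor=\lfloor(1+\tau)^n\nu\rfloor$. □

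**Corollary 3 (A Dimension-Free Threshold)** *Let $x^*$ be an interior stationary point with nonsingular Hessian $H$. The following hold for small $U$ and all sufficiently small $\Delta$.*

*(i) In the separable scheme with $d_i=d>\sqrt{8\pi}L$, where $L$ is the spectral norm of $H$,*
$$
\Big(\frac dL-\sqrt{8\pi}\Big)^n\le\frac{(d-\sqrt{8\pi}L)^n}{|\det H|}\le N_\Delta\le\frac{(d+\sqrt{8\pi}L)^n}{|\det H|}.
$$
*In particular, $N_\Delta\ge1$, and $N_\Delta\ge1.98^n$ if $d\ge7L$.*

*(ii) In the bilinear scheme, suppose that $|H_{ii}|\le1$ and $0<a\le H_{ij}\le1$ for $i\ne j$. Then*
$$
N_\Delta\ge\Big(\frac{a(n-1)}{3\sqrt n}-\sqrt{8\pi}\Big)^n
$$
*whenever the bracket is positive. For fixed $a$, this bound is $n^{n/2-o(n)}$.*

*Proof* (i) The columns of $H$ have norm at most $L$, so Lemma 3(b) applies with $\theta_i=\sqrt{8\pi}L$. The set $Z$ is a cube of side $d$, and $|\det H|\le L^n$.

(ii) Positivity of the bracket implies $n\ge3$. For any three distinct indices,

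$$
|u_i+u_j|+|u_i+u_k|+|u_j+u_k|\ge2\max(|u_i|,|u_j|,|u_k|)\ge\tfrac23(|u_i|+|u_j|+|u_k|).
$$

Summing over all triples gives $\sum_{i<j}|u_i+u_j|\ge\frac{n-1}3\|u\|_1$. By comparison of support functions, $Z$ contains the centered cube of side $a(n-1)/3$. The columns of $H$ have norm at most $\sqrt n$, so Lemma 3(b) applies with $\theta_i=\sqrt{8\pi n}$, and Hadamard's inequality gives $|\det H|\le n^{n/2}$. Now use (14). □

## 4 Illustrative Examples

**Example 1 (Sharpness of the Comparison)**

Apply the separable scheme to $f=\frac12\sum_i\theta_ix_i^2$, with $0<\theta_i\le d_i$. The interior strict local minima of $F_\Delta-c^Tx$ are the points $\Delta k$ with

$$
|\theta_i\Delta k_i-c_i|<d_i\Delta/2,\qquad i=1,\dots,n.
$$

Their number is a product of $n$ periodic functions, one of each $c_i$. Over a period, the $i$-th has the law of $\xi(d_i/\theta_i)$. Thus $N_\Delta$ is bounded and converges in law to $\Xi$, so equality holds in the limit in Corollary 2 for every test function.

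Now let $d_i/\theta_i=1+s$ with $0<s<1$. Then $\log_2\Xi$ is binomial with parameters $n$ and $s$, and

$$
\frac{\ln\Xi}{\ln\Theta}\ \longrightarrow\ \frac{s\ln2}{\ln(1+s)}
$$

in probability as $n\to\infty$. This limit tends to $\ln2$ as $s\downarrow0$, so the exponent in (9) cannot be increased.

**Example 2 (Unequal Kinks)**

Let $w,\theta>0$, and let $R>w/\theta$ be an integer. The univariate function

$$
F(x)=w\,p_\Delta(x)+\theta\,p_{R\Delta}(x)-\tfrac12wx^2
$$

approximates $\frac12\theta x^2$. A point $kR\Delta$ is a strict local minimum of $F-cx$ exactly when

$$
|c-\theta kR\Delta|<(\theta R+w)\Delta/2.
$$

Each of the $R-1$ breakpoints between $kR\Delta$ and $(k+1)R\Delta$ is a strict local minimum exactly when

$$
|c-\theta(k+\tfrac12)R\Delta|<w\Delta/2.
$$

Hence $N=R+1$ for a fraction $w/(\theta R)$ of the costs, and $N=1$ for the rest.

Here $\gamma=w\Delta$ and $J=(\theta R+w)\Delta$, so $r=1+w/(\theta R)$ and the first bound in (8) is attained in the limit. The mean of $N$, however, is $1+w/\theta$ for every $R$. For a sum of $n$ copies with $R\gg nw/\theta$, the mean is exponential in $n$ while most costs give a single local minimum. The dependence of Theorem 1 on the largest kink therefore cannot be removed.

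**Example 3 (A Saddle below the Threshold)**

Let $f=\frac12(x-x^*)^TH(x-x^*)$, with

$$
H=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad x^*=\Big(\frac12,\frac12\Big),
$$

so that $L=1$. Use the separable scheme with $1<d<\sqrt2$. Writing $y=k-x^*/\Delta$, the interior grid point $\Delta k$ is a strict local minimum exactly when

$$
|y_1|+|y_2|<d/\sqrt2.
$$

If $1/\Delta$ is an odd integer, both coordinates of $y$ lie in $\frac12+\mathbb Z$, and there is no solution. The threshold in Corollary 3(i) therefore cannot be lowered below $\sqrt2$.

If the offset $x^*/\Delta$ is instead uniform modulo $\mathbb Z^2$, the count has mean $d^2$ and vanishes with positive probability. For $n/2$ independent copies, the mean is $d^n$, while the probability of any interior strict local minimum decays exponentially in $n$.

## 5 Concluding Remarks: Towards a Determinantal Comparison

Under the conditions of Corollaries 2 and 3, refining an extended RCP approximation improves its values but does not remove its spurious local minima. The bounds on their number are set by the splitting of the objective. The minima found in Theorem 2 have values $f(x^*)+O(\Delta^2)$. Near a global minimum they are additional, nearly optimal candidates for the active-set search. Near a saddle or a maximum they can trap a local solver at a value that remains suboptimal as $\Delta\to0$.

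Three questions are left open.

- At a minimum, Hadamard's inequality gives $\Theta\le\prod_id_i/\det H$ for the separable scheme. It has not been determined whether the bounds $\Theta^{-1}$ in (8) and $\Theta^{\ln2-\varepsilon}$ in (9) remain valid with this larger quantity in place of $\Theta$.
- The best dimension-free threshold in Corollary 3(i) has only been located between $\sqrt2$ and $\sqrt{8\pi}$.
- Only interior stationary points were treated. Points at which the original problem has active constraints would require a further argument.
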